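# Exact Bayesian Prediction in Transformers: A Classification and an Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model is an exact Bayesian predictor for i.i.d. data when the sequences it generates are exchangeable. Existing transformer architectures do not guarantee this, which leaves open whether some choice of weights achieves it. For finite alphabets, we show that no useful choice does: a smooth transformer with a softmax output head, of any depth and with any masks and bounded positional embeddings, is exchangeable only if it ignores its context. Under standard attention patterns, the weaker martingale property already forces this. Violating that property by $o(1/n)$ at length $n$ forces the model to ignore long contexts, and this rate is sharp. Other output heads do allow exact inference, and we determine how much. Among priors whose support has positive measure, analytic set transformers of any depth implement precisely the Dirichlet densities multiplied by a positive polynomial. One attention head implements each of them, with exchangeability guaranteed for all parameter values.

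## 1 Introduction

In-context learning is often explained as Bayesian inference (Xie et al., 2022), and prior-data fitted networks are trained to perform it (Müller et al., 2022). The explanation has a testable consequence. A Bayesian who believes the data to be i.i.d. from an unknown source gives the same probability to every reordering of a sequence. By de Finetti's theorem, every predictor with this symmetry is Bayesian for some prior.

Building the symmetry into a transformer has proved difficult. First, making each prediction independent of the order of the context is not enough. Mittal et al. (2025) show that the architectures proposed for exchangeable data (Müller et al., 2022; Nguyen & Grover, 2022; Ye & Namkoong, 2024) do not guarantee exchangeability, and they call for new designs.

Second, one could ask only for the martingale property, under which a model's own samples do not change its predictions on average. This suffices to define a posterior by resampling (Fong et al., 2023). Trained language models violate it (Falck et al., 2024), but experiments cannot tell whether better weights would remove the violation.

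Finally, an architecture that does enforce the symmetry might restrict the prior in ways its designer did not intend.

We address these three points for finite alphabets. Our first result is a structure theorem for set transformers, which treat the context as an unordered collection. We allow any analytic output head and list all priors with support of positive measure that they implement exactly. Our second result concerns the usual softmax head and also covers causal language models. It bounds from below the martingale violation of any model whose predictions depend on a long context. The consequences for design are as follows.

*What cannot be repaired (Theorems 2 and 3):* With a softmax head, no change of weights, depth or width gives an exactly Bayesian model that learns from its context.

*What can (Theorem 1):* A rational output head gives an architecture that is exchangeable for all parameter values. Its priors are finite Dirichlet mixtures, and deeper analytic set transformers implement no further priors with support of positive measure.

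## 2 Preliminaries: Transformers and Exchangeability

***Predictors.*** Let $[K]$ be the alphabet, $K\ge2$, and let $\Delta$ be its probability simplex. We write $\|\cdot\|$ for the $\ell^1$ norm and $|u|=\sum_a u_a$ for the signed sum of the entries of a vector. A *predictor* assigns to each word $x$ a vector $p(x)\in\Delta$ with positive entries.

A predictor is *exchangeable* if $\prod_i p_{x_i}(x_1\cdots x_{i-1})$ is invariant under reordering $x$. By de Finetti's theorem, this holds exactly when $p=p^\mu$ for a prior $\mu$ on $\Delta$, where

$$p^\mu_a(x)=\frac{P(u+e_a)}{P(u)},\qquad P(u)=\int\prod_a\theta_a^{u_a}\,d\mu(\theta), \tag{1}$$

and $u\in\mathbb N^K$ counts the symbols of $x$. Every exchangeable predictor is *order-invariant*, meaning that $p(x)$ depends only on $u$. It also has the *martingale property* $\sum_a p_a(x)\,p(xa)=p(x)$.

***Transformers.*** The input consists of $n$ data tokens and a fixed number of special tokens, such as start or query tokens, placed at either end. Embeddings may depend on position and are uniformly bounded. Each of finitely many layers maps states $h_i$ to

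$$h_i'=\varphi\big(h_i,o_i^1,\dots,o_i^H\big),\qquad o_i^r=\frac{\sum_j w^r_{ij}\exp(h_i^\top A^r_{ij}h_j)\,h_j}{\sum_j w^r_{ij}\exp(h_i^\top A^r_{ij}h_j)}. \tag{2}$$

The row-stochastic matrices $w^r$ encode masks and additive positional biases. The matrices $A^r_{ij}$ are uniformly bounded, which allows rotary encodings. Both may depend on $n$, but not on the symbols. The tokenwise map $\varphi$ contains the value and output matrices, residual connections, MLP and normalization. The prediction is $p(x)=\psi(h_{\rm last})$. The maps $\varphi$ and $\psi$ do not depend on $n$.

The transformer is *Lipschitz*, *smooth* or *analytic* if these maps are respectively locally Lipschitz, $C^2$ or real-analytic near the closed convex hull of their inputs. GELU, SwiGLU and normalization with $\epsilon>0$ are analytic, and ReLU is Lipschitz.

A *softmax head* is such a map followed by a softmax. All states are bounded uniformly in $n$, so a softmax head gives $p_a(x)\ge c$ for some $c>0$.

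***Set transformers.*** In a *set transformer*, a data token's embedding depends only on its symbol, each special token has a fixed embedding, and each head has one fixed matrix $A^r$. The data tokens form one group, and each special token forms its own. In each head, $w^r_{i\cdot}$ is uniform on a fixed union of groups determined by the group of $i$. This covers mean-pooling networks and the attention pattern of prior-data fitted networks. Any convention may be used for the empty context.

**Example 1 (Pólya's urn).** Fix $\alpha\in(0,\infty)^K$. Embed symbol $a$ as $(e_a,0)$ and a query token as $(\alpha,1)/|\alpha|$. Let the query attend to the data with logit $0$ and to itself with logit $\log|\alpha|$. With $z=u+\alpha$, the head returns

$$(\xi,\tau)=(z/|z|,\;1/|z|). \tag{3}$$

The vector $\xi$ is the Bayesian prediction for the prior $\mathrm{Dir}(\alpha)$.

**Example 2 (A coin of bounded bias).** A softmax head cannot reproduce Example 1, whose predictions approach $0$. That objection does not apply to the uniform prior on coin biases in $[0.3,0.7]$, whose predictions stay in that interval. Section 4 rules out this prior as well, together with every other prior that is not a point mass.

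## 3 The Structure Theorem for Exchangeable Set Transformers

The pair $(\xi,\tau)$ in (3) determines the counts, so it contains everything needed for Bayesian prediction under any prior. One might expect a suitable analytic output head to implement any analytic prior. It cannot, however many layers precede it.

**Theorem 1 (Structure of exchangeable set transformers).** *Let $\mu$ be a prior whose support has positive Lebesgue measure in $\Delta$. The following are equivalent:*

1. *$p^\mu$ is computed by an analytic set transformer.*
2. *$p^\mu$ is computed by an analytic set transformer with one layer, one attention head and a rational output head.*
3. *For some $\alpha\in(0,\infty)^K$, some $M\in\mathbb N$ and some coefficients $c_k>0$, the prior has density proportional to*
$$f(\theta)\prod_a\theta_a^{\alpha_a-1},\qquad f(\theta)=\sum_{k\in\mathbb N^K,\ |k|=M}c_k\binom Mk\theta^k .$$

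The substance is (1) ⇒ (3), proved in Appendix B. A set transformer is analytic in the symbol frequencies and the reciprocal of the length, so it can be evaluated at large *negative* counts. There, the exchangeability identities describe removing balls from an urn. This process reaches a fixed finite level, so finitely many numbers determine the whole predictor.

The priors in (3) are the mixtures, with positive weights, of the distributions $\mathrm{Dir}(\alpha+k)$ with $|k|=M$. By Pólya's theorem on positive forms, the admissible $f$ are exactly the polynomials that are strictly positive on $\Delta$.

The predictor is explicit. Write $(s)_j=s(s+1)\cdots(s+j-1)$ and $z=u+\alpha$. Then

$$p_a(x)=\frac{z_a}{|z|+M}\cdot\frac{Q(z+e_a)}{Q(z)},\qquad Q(z)=\sum_{|k|=M}c_k\binom Mk\prod_b(z_b)_{k_b}. \tag{4}$$

With $\log\alpha_a$ and $\log c_k$ as trainable parameters, (3) and (4) define an architecture that is exchangeable throughout training. As $M$ grows, its priors are weakly dense in all priors, by Bernstein approximation (compare Dalal & Hall, 1983).

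The closest earlier result is that of Hill, Lane & Sudderth (1987). They show that an exchangeable two-color urn whose prediction depends only on the current proportion is a Pólya urn, i.i.d., or deterministic. They need no regularity. Theorem 1 assumes analyticity, but allows any alphabet and joint dependence on the proportions and the length. The dependence on length is what produces the factor $f$.

**Example 3.** For a coin, the uniform prior and the Jeffreys prior can each be implemented exactly, but their average cannot. Neither can the density proportional to $e^\theta$, nor a logistic-normal prior.

For $K=2$ no assumption on the support is needed: the only further exchangeable predictors are the constant ones (see the end of Appendix D).

## 4 A Lower Bound on the Martingale Defect

We now return to the softmax head and admit causal masks and positional encodings. Informally, our second result says that *a model that uses a long context violates the martingale property at order $1/n$, the order of a Bayesian update itself.*

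**Definition 1.** The *martingale defect* and the *context dependence* at length $n$ are

$$\delta_n=\max_{x\in[K]^n}\Big\|\sum_a p_a(x)p(xa)-p(x)\Big\|,\qquad \omega_n=\max_{x,x'\in[K]^n}\|p(x)-p(x')\|.$$

A transformer has *standard attention* if there are constants $C,q_0$ such that $w^r_{ij}\le C/\max(i,j)$ whenever $|i-j|>q_0$.

Standard attention includes full causal or bidirectional attention with bounded additive biases, sliding windows, and any combination of these across heads and layers.

**Theorem 2.** *Let $p$ be computed by a smooth transformer with a softmax head. Assume that the attention is standard or that $p$ is order-invariant. For every $\varepsilon>0$ there is an integer $\Lambda$ such that, for all $n\ge\Lambda$,*

$$\omega_n\ge\varepsilon\quad\Longrightarrow\quad\sum_{j=n}^{\Lambda n}\delta_j\ge\frac1\Lambda .$$

The proof (Appendix C) studies the map that sends a source to the model's prediction on a long sample from it. Small defects make a limit of these maps a differentiable retraction of $\Delta$ into its interior. Such a retraction must be constant.

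**Corollary 1.** *Under the hypotheses of Theorem 2, if $\delta_n=o(1/n)$ or $\sum_n\delta_n<\infty$, then $\omega_n\to0$. If $p$ has the martingale property, then $p$ is constant. In particular, an exchangeable smooth transformer with a softmax head generates i.i.d. tokens, whatever its masks and positional biases.*

*Proof.* Either decay condition gives $\sum_{j=n}^{\Lambda n}\delta_j\to0$ for every fixed $\Lambda$. Under the martingale property, $p(x)$ and $p(\varnothing)$ are both averages of predictions at any sufficiently large length $N$. Hence $\|p(x)-p(\varnothing)\|\le\omega_N\to0$. Exchangeable predictors are order-invariant and have the martingale property. ∎

**Example 4 (The rate is sharp).** The predictor $p(x)=\mathrm{softmax}(u/n)$ uses one uniform attention head. Its context dependence is a positive constant. Appending a token changes its output by $O(1/n)$, so $\delta_n=O(1/n)$.

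For set transformers, the exact statement also holds with ReLU activations.

**Theorem 3.** *A Lipschitz set transformer with a softmax head has the martingale property only if its predictor is constant.*

The proof (Appendix D) shows that the martingale property itself supplies the missing differentiability.

The theorem extends to in-context classification. There the data tokens embed covariate–label pairs, forming a data set $D$, and a special token embeds the query covariate $v$.

**Corollary 2.** *Suppose that a Lipschitz set transformer with a softmax head satisfies*

$$\sum_y p_y(D;v)\,p\big(D+(v,y);v\big)=p(D;v)\qquad\text{for all }D,v,$$

*as every Bayesian classifier does. Then $p(D;v)$ does not depend on $D$.*

*Proof.* Fix $D$ and $v$, and append $n$ examples with covariate $v$. As a function of their labels, the model is a set transformer with the tokens of $D$ as extra special tokens. By Theorem 3 its output always equals $p(D;v)$. Any head that sees $D$ also sees the appended tokens, so removing $D$ changes the output by $O(1/n)$. Let $n\to\infty$. ∎

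## 5 Summary, Limitations & Future Work

Smooth transformers with softmax heads cannot be exactly Bayesian unless they ignore the context. A different head removes this obstruction, and Theorem 1 lists the priors with support of positive measure that analytic set transformers can then implement.

*Typical contexts.* The results concern unbounded lengths, and $\delta_n$ is a maximum over contexts. They are compatible with excellent approximation at bounded lengths or on typical data. The proof of Theorem 2 gives no explicit value of $\Lambda$.

*Remaining cases.* For $K\ge3$ we do not classify priors whose support has measure zero. Some are realizable, such as two independent Pólya urns on the alphabet $\{0,1\}^2$. We also do not prove Theorem 1 or Theorem 3 for deep causal transformers.

*Other architectures.* Sum pooling and attention logits that grow with the length fall outside (2). The distinction matters, since sum pooling can accumulate the log-likelihoods of finitely many sources exactly.

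## A Related Work

*Bayesian behavior of transformers.* Mittal et al. (2025) show that order-invariant architectures need not be exchangeable. We show that, with a categorical softmax head, they fail to be exchangeable at every parameter value that uses the context. Falck et al. (2024) and Mortimer et al. (2026) measure departures from Bayesian behavior, and Chlon et al. (2025) relate such departures to positional encodings. Our obstruction persists without positional encodings. Baker et al. (2026) note that de Finetti's representation applies to a transformer only when it is exactly exchangeable. Corollary 1 shows that for smooth softmax transformers the resulting prior is a point mass.

*Predictive characterizations of priors.* Identity (5) below is the standard predictive condition for exchangeability (Fortini et al., 2000). Dirichlet priors are classically characterized by Johnson's postulate (Zabell, 1982) or by linear predictions (Diaconis & Ylvisaker, 1979). Theorem 1 replaces these structural assumptions by analyticity. Predictors with the martingale property generate the conditionally identically distributed sequences of Berti et al. (2004). Battiston & Cappello (2025) relax the property to allow summable defects. Corollary 1 shows that a context-independent summable bound is still too strong.

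*Sensitivity and repeated tokens.* Bounds on the influence of one token appear in Hahn (2020) and, for prior-data fitted networks, in Nagler (2023). Lemma 3 follows the same layerwise argument and adds second differences. Kim & Kim (2026) treat a token's multiplicity as a variable in order to recover attention heads. The formal relation between Pólya sampling and sampling without replacement is classical. We use it to constrain an unknown predictor.

## B Proof of Theorem 1

### B.1 Counts as analytic variables

For $u\in\mathbb R^K$ with $|u|\neq0$, put $\theta=u/|u|$ and $t=1/|u|$. Let $\mathcal O$ be the ring of germs along $\Delta\times\{0\}$ of real-analytic functions of $(\theta,t)\in\operatorname{aff}\Delta\times\mathbb R$. It is an integral domain, and we also write its elements as functions of $u$.

The translation $u\mapsto u+v$ becomes

$$(\theta,t)\mapsto\frac{(\theta+tv,\;t)}{1+t|v|}.$$

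This map is analytic and fixes $\{t=0\}$ pointwise, so translations act on $\mathcal O$.

**Lemma 1.** *For an analytic set transformer there is $F\in\mathcal O^K$ with $p(x)=F(u/n,1/n)$ for all sufficiently large $n$. For a Lipschitz set transformer the same holds with $F$ Lipschitz near $\Delta\times\{0\}$.*

*Proof.* By induction over layers, all data tokens with symbol $a$ share one state $h_a(\theta,t)$. A head that sees the data and a set of special tokens $s$ returns

$$\frac{\sum_a\theta_a e^{h^\top Ah_a}h_a+t\sum_s e^{h^\top Ah_s}h_s}{\sum_a\theta_a e^{h^\top Ah_a}+t\sum_s e^{h^\top Ah_s}}.$$

The denominator is positive on $\Delta\times\{0\}$. A head that sees only special tokens is an analytic function of finitely many states.

Every $(\theta,0)$ is a limit of points coming from words that contain all symbols. The inputs to the tokenwise maps at $t=0$ are therefore limits of actual inputs, near which those maps have the assumed regularity. ∎

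**Lemma 2.** *Fix $v\in\mathbb R^K$ and a sign. If $g\in\mathcal O$ vanishes at $v\pm m$ for all $m\in\mathbb N^K$ with $|m|$ large, then $g=0$.*

*Proof.* Translate so that $v=0$. If $g\ne0$, write $g=t^j\tilde g$ with $\tilde g(\cdot,0)$ not identically zero on $\Delta$. The given zeros accumulate at every point of $\Delta\times\{0\}$. Thus $\tilde g$ vanishes there, a contradiction. ∎

### B.2 The proof

The implication (2) ⇒ (1) is immediate.

For (3) ⇒ (2), the Dirichlet integral gives

$$P(u)\propto\frac{\prod_a\Gamma(z_a)}{\Gamma(|z|+M)}\,Q(z),$$

which yields (4). In the variables (3), this reads

$$p_a=\frac{\xi_a}{1+M\tau}\cdot\frac{\tilde Q(\xi+\tau e_a,\tau)}{\tilde Q(\xi,\tau)},\qquad \tilde Q(\xi,\tau)=\sum_{|k|=M}c_k\binom Mk\prod_b\prod_{i=0}^{k_b-1}(\xi_b+i\tau).$$

On $\Delta\times[0,\infty)$ we have $\tilde Q\ge\min_kc_k>0$, so this rational head is analytic there.

Now assume (1), and write $p_a(u)$ for the germ $F_a$ of Lemma 1. By formula (1) and Lemma 2, the following identities hold in $\mathcal O$:

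$$\sum_ap_a(u)=1,\qquad p_a(u)\,p_b(u+e_a)=p_b(u)\,p_a(u+e_b). \tag{5}$$

**Step 1: the limit at infinite length.** Draw $\theta\sim\mu$ and then an i.i.d. sequence from $\theta$. Almost surely the frequencies converge to $\theta$. The predictions are posterior means of $\theta$, so they also converge to $\theta$, by martingale convergence. Hence $F(\theta,0)=\theta$ on the support of $\mu$. The support has positive measure, so $F(\theta,0)=\theta$ identically.

**Step 2: the zeros of $p_a$ form a hyperplane.** Work near $(\theta^0,0)$, where $\theta^0$ lies in the relative interior of the face $\theta_a=0$. With $u'=(u_b)_{b\ne a}$, use the coordinates $(u_a/|u'|,\,u'/|u'|,\,1/|u'|)$.

Since $F_a(\theta,0)=\theta_a$, the implicit function theorem expresses the zero set of $F_a$ as a graph for the first coordinate. The graph function vanishes when $1/|u'|=0$. The zero set therefore has the form

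$$u_a=-\beta(u'),\qquad\beta=\sum_{j\ge0}\beta_j,$$

where $\beta$ is analytic in $(u'/|u'|,1/|u'|)$ and $\beta_j$ is homogeneous of degree $-j$.

For $b\ne a$, the function $p_b$ has no zeros near this point. Thus (5) gives $\beta(u'+e_b)=\beta(u')$. Suppose that $\beta_j$ is the first nonconstant term. The part of $\beta(u'+e_b)-\beta(u')$ of degree $-j-1$ is $\partial_b\beta_j$. It must vanish for all $b\ne a$, which is a contradiction. So $\beta$ is a constant, which we call $\alpha_a$.

By the identity theorem, $F_a$ vanishes on the hyperplane $\theta_a+\alpha_at=0$ throughout a convex neighborhood of $\Delta\times\{0\}$. It is therefore divisible by $\theta_a+\alpha_at$ in $\mathcal O$. With $z=u+\alpha$, we obtain

$$p_a=\frac{z_a}{|z|}\,U_a(z),\qquad U_a\in\mathcal O,\qquad U_a=1\text{ on }\{t=0\}.$$

Cancelling common factors in (5) gives

$$\sum_a\frac{z_a}{|z|}U_a(z)=1,\qquad U_a(z)U_b(z+e_a)=U_b(z)U_a(z+e_b). \tag{6}$$

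**Step 3: negative counts.** For $z=-m$ with $m\in\mathbb N^K\setminus\{0\}$, we have $z/|z|\in\Delta$ and $1/|z|=-1/|m|$. Choose $M\ge1$ such that, whenever $|m|\ge M$, every $U_a(-m)$ is defined and positive and (6) holds at $z=-m$.

On $\{m\in\mathbb N^K:|m|\ge M\}$, give the edge $m\to m-e_a$ the weight $U_a(-m)$. For $m'\ge m$, let $W(m',m)$ be the product of the weights along a decreasing path from $m'$ to $m$. Two such paths differ by exchanges of adjacent steps, so by (6) the product does not depend on the path.

Fix a vertex $m_0$ and set $R(m)=W(m',m)/W(m',m_0)$ for any common upper bound $m'$ of $m$ and $m_0$. This is positive and independent of $m'$, and it satisfies $R(m-e_a)=U_a(-m)R(m)$ along every edge. The first identity in (6) becomes

$$R(m)=\sum_{a:\,m_a>0}\frac{m_a}{|m|}R(m-e_a)\qquad(|m|>M).$$

Step 2 is essential here: the coefficient of any step leaving $\mathbb N^K$ is exactly zero.

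This recursion removes one uniformly random ball from an urn with composition $m$. Iterate until $M$ balls remain. With $c_k=R(k)>0$ for $|k|=M$, and $Q$ as in (4),

$$R(m)=\sum_{|k|=M}c_k\frac{\prod_a\binom{m_a}{k_a}}{\binom{|m|}{M}}=r(-m),\qquad r(z):=\frac{Q(z)}{(|z|)_M}.$$

The function $r$ belongs to $\mathcal O$ and equals $f>0$ on $\Delta\times\{0\}$. The germ $U_a(z)r(z)-r(z+e_a)$ vanishes at all distant points of $-e_a-\mathbb N^K$, so it is zero by Lemma 2. This proves (4) for all sufficiently long words.

**Step 4: recovering the prior.** On a long word that omits $a$, we have $0<p_a=\alpha_aU_a/|z|$. Hence $\alpha_a>0$, and the density in (3) defines a prior $\mu'$.

The moments of $\mu$ and $\mu'$ have the same ratios (1) for all large $|u|$. Any two count vectors have a common upper bound, so the moments of large degree agree up to one constant factor. The relation $P(u)=\sum_aP(u+e_a)$ extends this to all degrees, and $u=0$ shows that the factor is $1$. Moments determine a measure on $\Delta$, so $\mu=\mu'$. ∎

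## C Proof of Theorem 2

### C.1 Step 0: Influence bounds

For a function $g$ on $[K]^n$, let $I_j(g)$ be the largest change caused by altering position $j$. For $j\ne l$, let $I_{jl}(g)$ be the largest norm of a mixed second difference in positions $j$ and $l$. Define

$$G_n(\theta)=\mathbb E_{x\sim\theta^{\otimes n}}\,p(x).$$

Constants $C$ depend only on the transformer.

**Lemma 3.** *Under the hypotheses of Theorem 2:*

*(a) $\sum_jI_j(p)\le C$, and the maps $G_n$ are uniformly bounded in $C^2(\Delta)$.*

*(b) There is $q\ge1$ such that $I_j(p)\le C/\sqrt{jn}$ for all $j\le n-q$.*

*Proof.* (a) Consider the norm

$$\|g\|_*=\sup\|g\|+\sum_jI_j(g)+\sum_{j\ne l}I_{jl}(g).$$

If $\phi$ has bounded first and second derivatives on a convex set containing the values of $g$, the mean value theorem gives

$$I_j(\phi\circ g)\le CI_j(g),\qquad I_{jl}(\phi\circ g)\le C\big(I_{jl}(g)+I_j(g)I_l(g)\big).$$

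Uniform bounds on $\|\cdot\|_*$ thus survive such compositions, as well as convex combinations.

The numerator and denominator in (2) are convex combinations of uniformly smooth functions of $(h_i,h_j)$, and the denominator is bounded below. Induction over layers gives $\|p\|_*\le C$. In directions $e_a-e_b$, the first and second derivatives of $G_n$ are sums of expected first and mixed second differences of $p$. This proves (a).

(b) If $p$ is order-invariant, all $I_j(p)$ are equal, so (a) gives $I_j(p)\le C/n$.

For standard attention, number data and special tokens together. We claim that after $\ell$ layers,

$$I_j(h_i)\le C_\ell\big(\mathbf 1[|i-j|\le\ell q_0]+(ij)^{-1/2}\big).$$

This holds for the embeddings. One layer gives

$$I_j(h_i')\le CI_j(h_i)+C\sum_{r,l}w^r_{il}I_j(h_l).$$

If $|i-j|>(\ell+1)q_0$, the boundedly many positions $l$ within $\ell q_0$ of $j$ have total weight $O((ij)^{-1/2})$. Moreover,

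$$\sum_lw^r_{il}\,l^{-1/2}\le Ci^{-1/2}+\frac Ci\sum_{l\le i}l^{-1/2}+C\sum_{l>i}l^{-3/2}\le C'i^{-1/2}.$$

The claim follows. Apply it at the last position. ∎

### C.2 Step 1: Recent tokens have little influence

Lemma 3(b) says nothing about the last $q$ tokens. We control these through the defects.

Let $D(n,s)$ be the maximum of $\|p(x)-p(x')\|$ over words of length $n$ that agree outside their last $s$ positions. Put $d_n=D(n,q)$.

**Lemma 4.** *There is $\rho<1$ such that $d_n\le C/n+C\sum_{i\ge0}\rho^i\delta_{n+i}$ for $n\ge q$.*

*Proof.* Extend $x$ and $x'$ by $q$ tokens sampled from the model. Each expected prediction changes by at most $\delta_n+\dots+\delta_{n+q-1}$.

Since $p_a\ge c$, we can couple the extensions so that both equal $1\cdots1$ on an event of probability $c^q$. On that event, Lemma 3(b) bounds the difference of the new predictions by

$$\sum_{j=n-s+1}^n\frac C{\sqrt{jn}}\le\frac{2Cs}n.$$

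Therefore

$$D(n,s)\le2\sum_{i=0}^{q-1}\delta_{n+i}+\frac{2Cs}n+(1-c^q)\,D(n+q,s+q).$$

Iterate from $s=q$, using $D\le2$, and take $\rho=(1-c^q)^{1/q}$. ∎

### C.3 Step 2: Predictions are approximate fixed points

Suppose that Theorem 2 fails for some $\varepsilon$. Then there are lengths $n_\nu\ge\nu$ with $\omega_{n_\nu}\ge\varepsilon$ and $\sum_{j=n_\nu}^{\nu n_\nu}\delta_j<1/\nu$.

Let $n=\lambda n_\nu$, and fix the integers $\lambda\ge1$ and $L\ge2$. Below, $o(1)$ refers to $\nu\to\infty$ and is uniform over contexts and sources. We have $\sum_{j=n}^{2Ln}\delta_j=o(1)$. Lemma 4 then gives

$$\max_{n\le j\le Ln}d_j=o(1),\qquad\sum_{j=n}^{Ln}d_j=O_L(1),\qquad\text{so}\qquad\sum_{j=n}^{Ln}d_j^2=o(1).$$

Start from any $x\in[K]^n$ and sample from the model up to length $Ln$. Call the prediction at length $j$ $\pi_j$. In the Doob decomposition of $(\pi_j)$, the predictable increments are bounded by $\delta_j$ and the martingale increments by $d_{j+1}$. Hence

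$$\max_{n\le j\le Ln}\mathbb E\|\pi_j-p(x)\|=o(1).$$

Using a maximal coupling at each step, couple the resulting word with an i.i.d. word from the source $p(x)$. Each position after the first $n$ disagrees with probability $o(1)$. By Lemma 3(a), these positions change the final prediction by $o(1)$ in expectation. By Lemma 3(b), the first $n$ positions change it by at most $\sum_{j\le n}C/\sqrt{jLn}\le2C/\sqrt L$. Thus

$$\big\|G_{Ln}(p(x))-p(x)\big\|\le C/\sqrt L+o(1), \tag{7}$$

with $C$ independent of $L$ and $\lambda$.

Now draw $x\sim\theta^{\otimes n}$. The Efron–Stein inequality gives

$$\mathbb E\|p(x)-G_n(\theta)\|^2\le C\sum_jI_j(p)^2\le C\Big(\frac{\log n}n+qd_n^2\Big)=o(1).$$

The maps $G_{Ln}$ are uniformly Lipschitz, so (7) implies

$$\sup_\theta\|G_{Ln}(G_n(\theta))-G_n(\theta)\|\le C/\sqrt L+o(1). \tag{8}$$

### C.4 Step 3: Passing to a retraction

The next lemma uses the classical fact that the image of a differentiable retraction is a submanifold (see Cartan, 1986).

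**Lemma 5.** *Let $G:\Delta\to\operatorname{int}\Delta$ be continuous, of class $C^1$ on the interior, and satisfy $G\circ G=G$. Then $G$ is constant.*

*Proof.* The image $S$ is compact and connected, and it is the set of fixed points of $G$. On $S$ the derivative $DG$ is idempotent. Its rank equals its trace, and is therefore a constant $d$ on $S$.

The identity $DG(\theta)=DG(G(\theta))\,DG(\theta)$ bounds the rank by $d$ throughout the interior. By lower semicontinuity, the rank equals $d$ near $S$. The constant rank theorem then shows that $S$ is a compact $d$-manifold without boundary, so $H_d(S;\mathbb Z/2)\ne0$.

As a retract of $\Delta$, the set $S$ is contractible. Hence $d=0$ and $S$ is a point. ∎

By Lemma 3(a) and the Arzelà–Ascoli theorem, the maps $G_n$ lie in a compact subset of $C^1(\Delta)$. Pass to a subsequence of $\nu$ along which $G_{2^in_\nu}\to G^{(i)}$ for every $i\ge0$. By (8),

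$$\sup_\Delta\|G^{(l)}\circ G^{(i)}-G^{(i)}\|\le C\,2^{-(l-i)/2}\qquad(l>i).$$

Let $G$ be the $C^1$ limit of a subsequence of the $G^{(i)}$. Sending first $l$ and then $i$ to infinity along this subsequence gives $G\circ G=G$. All entries of $G$ are at least $c$, so by Lemma 5 it is a constant $\theta^*$.

Finally, (7) with $\lambda=1$ and $L=2^i$ gives

$$\limsup_\nu\max_{x\in[K]^{n_\nu}}\|p(x)-\theta^*\|\le C\,2^{-i/2}+\sup_\Delta\|G^{(i)}-\theta^*\|.$$

The right side tends to zero along the subsequence. Hence $\omega_{n_\nu}\to0$, contradicting $\omega_{n_\nu}\ge\varepsilon$. ∎

## D Proof of Theorem 3

Let $G=F(\cdot,0)$, with $F$ from Lemma 1. Then $G$ is Lipschitz, $p(x)=G(u/n)+O(1/n)$, and appending a token changes $p$ by $O(1/n)$. We verify the hypotheses of Lemma 5.

**Step 1: $G$ is a retraction.** Take $\theta\in\Delta$ and a word $x$ of length $n$ with frequencies $\theta+O(1/n)$. Sample $m$ further tokens from the model, where $1\le m\le n$.

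The predictions form a martingale with increments $O(1/n)$. They therefore stay within $O(\sqrt m/n)$ of $G(\theta)$ in expectation. Couple the new tokens with i.i.d. tokens from $G(\theta)$. The expected number of disagreements is $O(m^{3/2}/n)$. The martingale property now gives

$$G(\theta)=\mathbb E\,G\Big(\frac{n\theta+\zeta}{n+m}\Big)+O\Big(\frac1n+\frac{m^{3/2}}{n^2}\Big),\qquad\zeta\sim\mathrm{Mult}(m,G(\theta)). \tag{9}$$

Letting $n\to\infty$ with $m/(n+m)\to s$ yields

$$G\big((1-s)\theta+sG(\theta)\big)=G(\theta)\qquad(0\le s\le\tfrac12). \tag{10}$$

Iterating (10) with $s=\frac12$ gives $G\circ G=G$.

**Step 2: an approximate mean value property.** Extend $G$ to a Lipschitz map on $\operatorname{aff}\Delta$. For $\theta\in\Delta$, let $Z_\theta$ be a centered Gaussian vector with covariance

$$V(\theta)=\operatorname{diag}G(\theta)-G(\theta)G(\theta)^\top.$$

Because $G_a\ge c$, this covariance is uniformly nondegenerate on the sum-zero subspace, and its square root is Lipschitz in $\theta$.

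We use the following theorem of Zhai (2018). For i.i.d. centered vectors in $\mathbb R^d$ of Euclidean norm at most $B$, the normalized sum of $m$ of them is within $W_2$-distance $5\sqrt d\,B(1+\log m)/\sqrt m$ of the Gaussian with the same covariance. Thus $\zeta$ can be coupled with $mG(\theta)+\sqrt m\,Z_\theta$ at expected distance $O(1+\log m)$.

For small $r>0$, take $n=\lceil r^{-3/2}\rceil$ and choose $m\asymp1/r$ with $\big|\sqrt m/(n+m)-r\big|\le1/n$. Put $s=m/(n+m)$ and $\theta'=(1-s)\theta+sG(\theta)$. By (10), $G(\theta')=G(\theta)$, so (9) becomes

$$\big\|G(\theta')-\mathbb E\,G(\theta'+rZ_{\theta'})\big\|=O\big(r^{3/2}\log(1/r)\big)=O(r^{5/4}). \tag{11}$$

For small $r$, every $\theta'$ in a given compact subset of $\operatorname{int}\Delta$ arises in this way. Indeed, $s\to0$, so $\theta\mapsto(\theta'-sG(\theta))/(1-s)$ is a contraction of $\Delta$ into itself.

**Step 3: $G$ is $C^1$.** Fix $\theta_0$ in a compact subset of the interior. Let $T_r$ be convolution with the law of $rZ_{\theta_0}$, and put $E_r=G-T_rG$. Then

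$$\|E_r(\theta)\|\le C\big(r^{5/4}+r\|\theta-\theta_0\|\big)\qquad\text{on }\operatorname{aff}\Delta.$$

Near $\theta_0$ this follows from (11) and the Lipschitz bound on $V^{1/2}$. Elsewhere it follows from $\|E_r\|=O(r)$.

Define $J_r(\theta_0)=D(T_rG)(\theta_0)$, which is continuous in $\theta_0$. Since $T_rT_r=T_{\sqrt2r}$, differentiating the Gaussian kernel gives

$$\|J_r(\theta_0)-J_{\sqrt2r}(\theta_0)\|=\|D(T_rE_r)(\theta_0)\|\le\frac Cr\,\mathbb E\big[\|Z_{\theta_0}\|\,\|E_r(\theta_0+rZ_{\theta_0})\|\big]=O(r^{1/4}).$$

So $J_r$ converges locally uniformly along $r=2^{-i/2}$ to a continuous limit. By dominated convergence, the limit equals $DG$ wherever $G$ is differentiable, which is almost everywhere. A Lipschitz map whose derivative has a continuous version is $C^1$.

By Lemma 5, $G$ is a constant $\theta^*$, so predictions on long words converge uniformly to $\theta^*$. By the martingale property every $p(x)$ is an average of such predictions. Hence $p(x)=\theta^*$. ∎

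**The binary case of Theorem 1.** Step 1 above does not use the softmax head. For an exchangeable analytic set transformer with $K=2$, the image of $G$ is therefore an interval of fixed points. If it is a single point, $p$ is constant by the last paragraph. Otherwise $G$ is the identity by analyticity, and Steps 2–4 of Appendix B.2 apply unchanged.
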